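\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathsf{Cost}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of One-Way Protocols for Learning\\ Linear Separators on Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes hold noiseless labeled points in $\R^d$ with $W$-bit coordinates. One sends a single
message, and the other must return a linear separator with $\eps$-error on all the data.
Daum\'e, Phillips, Saha and Venkatasubramanian showed that $\Omega(1/\eps)$ bits are necessary
and that an $\eps$-net is sufficient. We determine how far these bounds can be improved, assuming
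$W\ge4\log(1/\eps)$. With constant failure probability the cost is $\Theta(d^2W/\eps)$ bits for
every $d\ge2$. For deterministic protocols with $d\ge8$ and $W=\Theta(\log(1/\eps))$ it is
$\Theta((d^2/\eps)\log^2(1/\eps))$, so an uncompressed net is an optimal message. We also give the
tight bound for every failure probability in between. For longer coordinates the net can be
beaten: in every fixed dimension $d\ge8$ the deterministic cost is
$\Theta((W+\log^2(1/\eps))/\eps)$. Finally, for generic classes of bounded VC-dimension, the net is
optimal even among randomized protocols.
\end{abstract}

%=====================================================================
\section{Introduction}

When labeled data is spread over several nodes, the simplest way to learn one classifier for all
of it is to forward a random sample. This needs no interaction, and it works equally well along a
chain of nodes or over a stream. Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSV} made
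such \emph{one-way} protocols the baseline for their study of distributed classification. They
showed that $O((\nu/\eps)\log(\nu/\eps))$ sampled points suffice for any class of VC-dimension
$\nu$, that thresholds, intervals and rectangles need far less, and that linear separators in the
plane need $\Omega(1/\eps)$ bits.

They observed that a factor $\log(1/\eps)$ remains between their bounds. In dimension $d$, and with
both bounds counted in bits, the gap is much wider. In this paper we ask whether a node that may
compute anything it likes can send a shorter message than the sample. The answer depends on two
parameters that the earlier bounds do not show: the probability of failure and the length of the
coordinates.

\begin{table}[ht]
\centering\small
\begin{tabular}{cccccc}
\textbf{Class} & \textbf{Dimensions} & \textbf{Failure} & \textbf{Length $W$} & \textbf{Bits} & \textbf{Reference}\\
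\hline\hline
\multicolumn{6}{c}{earlier lower bounds}\\ \hline
hyperplanes & $2$ & $1/3$ & -- & $\Omega(1/\eps)$ & \cite{DPSV}\\
hyperplanes & $d$ & $1/3$ & -- & $\Omega(d^2)$ & \cite{DKS}\\ \hline
\multicolumn{6}{c}{this paper}\\ \hline
hyperplanes & $d\ge2$ & $1/3$ & any & $\Theta(d^2W/\eps)$ & Thm.~\ref{thm:main}\\
hyperplanes & $d\ge8$ & any & $\Theta(\log\frac1\eps)$ & $\Theta(d(d+\kappa)W/\eps)$ & Thm.~\ref{thm:main}\\
hyperplanes & fixed $d\ge8$ & any & any & $\Theta((W+\kappa\log\frac1\eps)/\eps)$ & Thm.~\ref{thm:main}\\
hyperplanes & $d\ge2$ & any & $\ge d\log^2\frac d\eps$ & $\Theta(d^2W/\eps)$ & Thm.~\ref{thm:main}\\
hyperplanes & $2,3$ & any & any & $\Theta(W/\eps)$ & Thm.~\ref{thm:sample}, \ref{thm:const}\\
generic & $\Theta(\nu)$ & any & $\Theta(\log\frac1\eps)$ & $\Theta((\nu^2/\eps)\log^2\frac1\eps)$ & Thm.~\ref{thm:generic}
\end{tabular}
\caption{Two-party one-way communication for noiseless, adversarially partitioned data.
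The parameter $\kappa$ is defined in~\eqref{eq:kappa}. The last row is the worst case over classes of
VC-dimension at most $\nu$, for $\nu\ge12$. On a chain of $k$ nodes our lower bounds are multiplied
by $k-1$.}
\label{tab:summary}
\end{table}

\paragraph{Problem definition.}
Nodes $A$ and $B$ hold finite multisets $D_A$ and $D_B$ of labeled points from
$\{-2^W,\dots,2^W\}^d$, and $D=D_A\cup D_B$. A \emph{linear separator} is an affine function $f$. It
labels $z$ positive if $f(z)>0$ and negative otherwise. The data is \emph{noiseless}: some separator
labels all of $D$ correctly. The nodes share random coins, $A$ sends a string of $C$ bits, and $B$
outputs a linear separator. On every input, with probability at least $1-\delta$, the output must
have \emph{$\eps$-error}, meaning that it misclassifies at most $\eps|D|$ points. We write $\Cost$ for
the least possible $C$. The message need not consist of data points. The case $\delta=0$ covers
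deterministic protocols, and our upper bounds for $\delta=0$ are deterministic.

Throughout, $\log$ is base two, $\eps$ is smaller than a suitable absolute constant, $d\ge2$,
$W\ge4\log(1/\eps)$ and $0\le\delta\le1/3$. Hidden constants are absolute unless we say that $d$ is
fixed. We put
\begin{equation}\label{eq:kappa}
\kappa=\min\{\log(1/\delta),\ d\log(1/\eps)\}.
\end{equation}

\paragraph{Technical contributions.}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge2$,
\[
\Cost=\Omega\Big(\frac{d^2W}{\eps}\Big)\qquad\text{and}\qquad
\Cost=O\Big(\frac{d^2W}{\eps}+\frac{d\kappa}{\eps}\min\Big\{W,\ d\log\frac d\eps\Big\}\Big).
\]
For every $d\ge8$,
\[
\Cost=\Omega\Big(\frac{d^2W}{\eps}+\frac{d\kappa}{\eps}\log\frac1\eps\Big).
\]
\end{theorem}

The bounds match in all the regimes of Table~\ref{tab:summary}. In particular, for
$W=\Theta(\log(1/\eps))$ and $d\ge8$, the lower bound of~\cite{DPSV} rises by a factor
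$d^2\log^2(1/\eps)$ for deterministic protocols, and randomization saves a factor
$\Theta(\log(1/\eps))$.

Section~\ref{sec:sampling} records what sampling achieves. Section~\ref{sec:const} proves the bound
$\Omega(d^2W/\eps)$, first in the plane and then in $\R^d$. Section~\ref{sec:small} contains our main
construction, which stores a large table in the places where $A$ has \emph{no} points. It also
shows that the generic protocol of~\cite{DPSV}, run with a net of the usual size, cannot be
improved. Section~\ref{sec:long} gives a protocol that beats the net when coordinates are long, and
completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:multi} treats $k$ nodes.
Section~\ref{sec:disc} compares with earlier work and lists the cases that remain open.

%=====================================================================
\section{Sampling Protocols}\label{sec:sampling}

We use two standard facts~\cite{LLS,HS}. Consider a set system of VC-dimension $\nu$, a finitely
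supported distribution $Q$, and $0<\theta<1/2$. For a multiset $S$ of points from the support of $Q$,
let $S(R)$ be the fraction of $S$ in the range $R$.
\begin{itemize}
\item[(F1)] Some $S$ of size $O((\nu/\theta)\log(1/\theta))$ has
$|S(R)-Q(R)|\le\frac12\max\{Q(R),\theta\}$ for all $R$. In particular $S$ is a
\emph{$\theta$-net}: it meets every range of mass at least $\theta$.
\item[(F2)] For every $n\ge c_0\nu/\theta^2$, where $c_0$ is an absolute constant, some $S$ of size $n$
has $|S(R)-Q(R)|\le\theta$ for all $R$.
\end{itemize}

Identify a point $z$ with label $y\in\{\pm1\}$ with the \emph{constraint} $a=y(z,1)\in\R^{d+1}$. Let $U$
be the set of all possible constraints, so $\log|U|=O(dW)$. A vector $w$ \emph{satisfies} $a$ if
$\langle w,a\rangle\ge1$, in which case it classifies the point correctly. Otherwise it
\emph{violates} $a$. By shifting and scaling a separator, noiseless data is feasible.

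For feasible $S\subseteq U$ let $\opt(S)$ be the unique shortest vector satisfying $S$. By the
optimality conditions and Carath\'eodory's theorem for cones, some subset of at most $d+1$
constraints has the same optimum, and hence so does every set between that subset and $S$. Let $V$
be the finite set of all vectors $\opt(S)$, and let $w^*=\opt(D)$. For a distribution or multiset $Q$
on $U$, write $Q[w]$ for the fraction that $w$ violates.

The next lemma adapts the batching argument of Bousquet, Hanneke, Moran and
Zhivotovskiy~\cite{BHMZ}; see also~\cite{CG}. We allow a little noise because
Section~\ref{sec:long} needs it.

\begin{lemma}\label{lem:sample}
Suppose $A$ knows a distribution $Q$ on $U$ with $Q[w^*]\le\eps/400$. Then $A$ can send
$O((d+\kappa)/\eps)$ elements of its support from which $B$ finds, with probability at least
$1-\delta$, a vector $w\in V$ that satisfies $D_B$ and has $Q[w]\le\eps/2$.
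\end{lemma}
\begin{proof}
If $\kappa=d\log(1/\eps)$, then $A$ sends the multiset $S$ of (F1) for $\theta=\eps/8$. Node $B$
returns any $w\in V$ that satisfies $D_B$ and has $S[w]\le\eps/4$. The vector $w^*$ qualifies, and no
vector with $Q[w]>\eps/2$ does.

Otherwise let $m$ be the least multiple of $4$ with $m\ge4(d+1)+\log(2/\delta)$. Node $A$ sends $m$
batches of $t=\lceil16/\eps\rceil$ independent samples each. Node $B$ looks for $m/2$ batches that are
feasible together with $D_B$, and returns the optimum of this union. The vector $w^*$ violates some
member of a given batch with probability at most $t\eps/400\le1/16$. So the search fails with
probability at most $2^m16^{-m/2}=2^{-m}$.

The output is the optimum of $D_B$ together with a set $I$ of at most $d+1\le m/4$ batches, and it
satisfies a disjoint set $J$ of $m/4$ batches. Fix $I$ and $J$ and condition on the batches in $I$. If
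their optimum with $D_B$ has $Q[w]>\eps/2$, it satisfies the batches in $J$ with probability at most
$(1-\eps/2)^{tm/4}\le e^{-2m}$. There are at most $3^m$ pairs $(I,J)$, so the total failure
probability is at most $2^{-m}+3^me^{-2m}\le2^{1-m}\le\delta$.
\end{proof}

\begin{theorem}\label{thm:sample}
$\Cost=O(d(d+\kappa)W/\eps)$. For $d\le3$, $\Cost=O(W/\eps)$ even when $\delta=0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sample} to the uniform distribution on $D_A$. (One extra bit signals that
$D_A$ is empty.) For $d\le3$, halfspaces have $\eps$-nets of size $O(1/\eps)$~\cite{MSW,Mat}. Node $A$
sends one net for each label, and $B$ returns a separator that is correct on the nets and on $D_B$.
\end{proof}

%=====================================================================
\section{Lower Bounds for \emph{Constant} Failure Probability}\label{sec:const}

\subsection{Encoding Tables}

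All our lower bounds have the same form. Node $A$ is given a \emph{table} with $N$ columns
$u_c\in[s]^g$, where $s\ge16$. The table determines a finitely supported distribution $P$ on
negative points. Node $B$ is given a list of positive points, whose length is the same for all
inputs of the construction. Unused coordinates are set to zero.

Let $n$ be the least multiple of the list length with $n\ge c_0(d+1)/\eps^2$. We let $D_A$ be the
multiset of size $n$ that (F2) gives for $P$, halfspaces and $\theta=\eps$. We let $D_B$ be the list,
repeated to size $n$. In each construction $n$ is polynomial in $d/\eps$. An $\eps$-error separator is
then \emph{accurate}, by which we mean that it misclassifies at most a $2\eps$ fraction of $B$'s list
and at most $3\eps$ of the mass of $P$.

Let $\dist$ denote Hamming distance. A ball of radius $g/4$ in $[s]^g$ has density at most
\begin{equation}\label{eq:ball}
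2^gs^{-3g/4}\le s^{-g/2}.
\end{equation}
The following counting argument takes the place of the indexing problem.

\begin{lemma}\label{lem:count}
Suppose $A$'s table ranges over a set $\mathcal T$ of density $\gamma$ in $([s]^g)^N$. Suppose that
every value of the coins and every $C$-bit message determine sets $Y_1,\dots,Y_N\subseteq[s]^g$ of
density at most $\rho\le1$. If $\Pr[u_c\in Y_c]\ge2/3$ for every table in $\mathcal T$ and every $c$,
then
\[
C\ge\frac N3\log\frac1{8\rho}-\log\frac2\gamma .
\]
\end{lemma}
\begin{proof}
For each table, the expected fraction of columns with $u_c\in Y_c$ is at least $2/3$. So this
fraction is at least $1/3$ with probability at least $1/2$. Fix the coins so that this happens for at
least half of $\mathcal T$. For a single message, the tables with $u_c\in Y_c$ in at least $N/3$
columns have density at most $2^N\rho^{N/3}$. Hence $2^C2^N\rho^{N/3}\ge\gamma/2$.
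\end{proof}

We also need a way to stop a separator from profiting from coordinates that $B$ does not constrain.
Random signs do this. If $f$ is affine, $z$ and the $z_j$ are fixed, and the $\tau_j$ are independent
uniform signs, then by symmetry
\begin{equation}\label{eq:signs}
f(z)>0\quad\Longrightarrow\quad\Pr\Big[f\Big(z+\sum\nolimits_j\tau_jz_j\Big)>0\Big]\ge\frac12 .
\end{equation}

\subsection{Storing Entries in Slopes}

In this subsection $q=\lfloor1/(96\eps)\rfloor$ and $s=\lfloor2^{W/4}\rfloor$. All coordinates below are
integers of absolute value at most $32s^2q^2\le2^W$.

\paragraph{Hyperplanes in $\R^2$.}
As in~\cite{DPSV}, $A$ holds pairs of points along a convex curve and $B$ holds one point next to
one pair. We let the slope of a pair take $s$ values instead of two. The table has $g=1$ and
columns $u_1,\dots,u_q$. Put $x_m=4sm$ and $o_m=(x_m,x_m^2)$. The distribution $P$ is uniform on the
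$2q$ points $o_m\pm(1,\,2x_m+2u_m)$. For column $m$, node $B$ holds the single point $o_m-(0,1)$.

\begin{lemma}\label{lem:plane}
This input is noiseless, and $u_m$ can be computed from $m$ and any accurate separator.
\end{lemma}
\begin{proof}
The function $(2x_m+2u_m)(x-x_m)-(y-x_m^2)-\frac12$ equals $\frac12$ at $B$'s point and $-\frac12$ on
pair $m$. On another pair $m'$, with $\Delta=|x_{m'}-x_m|\ge4s$, it is at most
$2s\Delta-\Delta^2+2\Delta+2s<0$.

Each point of $P$ has mass $1/(2q)>3\eps$, so an accurate separator makes no error. Write it as
$\alpha+v(x-x_m)-\beta(y-x_m^2)$. Then $\alpha+\beta>0$ and
$\alpha+|v-2\beta(x_m+u_m)|\le0$. Hence $\beta>0$, and $x_m+u_m$ is the integer nearest to
$v/(2\beta)$.
\end{proof}

\paragraph{Hyperplanes in $\R^d$.}
For $d\ge5$ let $g=\lfloor(d-2)/3\rfloor$. The columns are $u_{jm}\in[s]^g$ for $j\in[g]$ and $m\in[q]$.
Name the coordinates $x,x',y_1,\dots,y_g$, followed by $g$ \emph{blocks} $(\xi_j,\zeta_j)$. To sample from
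$P$, choose $m\in[q]$, $i\in[g]$ and signs $\sigma,\tau_1,\dots,\tau_g$ uniformly and independently, and
set
\[
(x,x')=(m,m^2),\qquad y=\sigma e_i,\qquad(\xi_j,\zeta_j)=\tau_j\,(1,\,2\sigma u_{jm}(i))\quad(j\in[g]).
\]
For column $(j,m)$, node $B$ holds the single point with $(x,x')=(m,m^2)$, $(\xi_j,\zeta_j)=(1,1)$, and
zeros elsewhere.

\begin{lemma}\label{lem:highd}
This input is noiseless. From $(j,m)$ and any accurate separator one can compute a vector within
distance $g/4$ of $u_{jm}$.
\end{lemma}
\begin{proof}
Write $u=u_{jm}$ and consider
\[
\zeta_j-2\sum\nolimits_iu(i)y_i-\tfrac12-4s\,(x'-2mx+m^2)-4s\,(1-\xi_j).
\]
It equals $\frac12$ at $B$'s point, and $-\frac12$ at the points of $P$ with $x=m$ and $\tau_j=1$. At every
other point of $P$ the first two terms total at most $4s$ and the last two at most $-4s$.

Let $f$ be accurate. Let $z_{i\sigma}$ be the point of $P$ given by $m$, $i$, $\sigma$ and $\tau_j=1$, with all
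blocks other than $j$ replaced by zero. Call $i$ \emph{bad} if $f(z_{i\sigma})>0$ for some $\sigma$.
By~\eqref{eq:signs}, each bad $i$ contributes at least $1/(8gq)$ to the error under $P$. So at most
$24\eps qg\le g/4$ indices are bad.

Let $\beta$ and $v_i$ be the coefficients of $\zeta_j$ and $y_i$ in $f$, and define $\alpha$ so that $f$ equals
$\alpha+\beta$ at $B$'s point. Then $\alpha+\beta>0$. If $i$ is not bad, then
$\alpha+|v_i+2\beta u(i)|\le0$. Hence $\beta>0$, and $u(i)$ is the integer nearest to $-v_i/(2\beta)$.
\end{proof}

\begin{theorem}\label{thm:const}
For every $d\ge2$, $\Cost=\Omega(d^2W/\eps)$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:plane} if $d\le4$ and Lemma~\ref{lem:highd} otherwise. Given the coins and a
message, run $B$ on the input for column $c$ and decode the output as in the lemma. Entries for which
this gives no element of $[s]$ are set to $1$. Let $Y_c$ be the ball of radius $g/4$ around the result.
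Lemma~\ref{lem:count}, with $N=gq$, $\gamma=1$ and $\rho=s^{-g/2}$, gives $C=\Omega(g^2q\log s)$.
\end{proof}

%=====================================================================
\section{Lower Bounds for \emph{Small} Failure Probability}\label{sec:small}

\subsection{Construction Overview}

So far each entry of the table was a coordinate of one of $A$'s points. Now the entries are colors of
lines in a planar grid. Each of $A$'s points carries a color too, and avoids all lines of that color.
A typical grid point lies on logarithmically many lines of each color, so only a polynomially small
fraction of the grid is available to a color. This is still enough to put a fair share of its mass on
every line of another color. In this way we get $\Theta((1/\eps)\log(1/\eps))$ lines, each with a
color of $\Theta(\log(1/\eps))$ bits. An arrangement into blocks, as in Lemma~\ref{lem:highd}, holds
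$\Theta(d^2)$ colorings at once.

Node $B$'s points will force the separator to choose between two colors for a line, the true one and
a decoy. One such choice is cheap on average. But a protocol that rarely fails must be ready for
almost every decoy, and then its message must say much more about the true color.

\subsection{The Construction}\label{ssec:constr}

\paragraph{Definitions and notation.}
In this section
\[
s=\lfloor\eps^{-1/8}\rfloor,\qquad h=s^3,\qquad b=\lfloor s\ln s\rfloor,\qquad T=\lfloor1/(2000s\eps)\rfloor .
\]
For small $\eps$ we have $hb\le T$ and $\eps h^2\le1/32$. Let $G=[h]\times[2T]$, and let $L$ be the set of
lines $y=mx+t$ with $m\in[b]$ and $t\in[T]$. We identify a line with its $h$ points in $G$. Note that
\[
|L|=bT=\Theta\big((1/\eps)\log(1/\eps)\big).
\]
Call a coloring $\chi:L\to[s]$ \emph{good} if for every color $r$ there is a distribution $\mu_r$ on $G$
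such that, for all $\ell\in L$,
\[
\mu_r(\ell)=0\ \text{ if }\chi(\ell)=r,\qquad\qquad\mu_r(\ell)\ge\frac1{8T}\ \text{ if }\chi(\ell)\ne r .
\]

\begin{lemma}\label{lem:good}
At least half of all colorings are good.
\end{lemma}
\begin{proof}
Choose $\chi$ uniformly and fix $r$. A point $p\in G$ lies on some number $n_p\le b$ of lines. Give it
weight $(1-1/s)^{-n_p}$ if none of them has color $r$, and weight $0$ otherwise. Each weight has mean
$1$ and is at most $e^{2b/s}\le s^2$.

The $2T$ points with a given $x$-coordinate lie on disjoint sets of lines, so their weights are
independent. By the Chernoff bound their total exceeds $4T$ with probability at most
$e^{-2T/(3s^2)}\le e^{-s/8}$.

Next fix $\ell$ and condition on $\chi(\ell)\ne r$. Every other line meets $\ell$ at most once, so the $h$
weights on $\ell$ are now independent, and each has mean at least $1$. Their total is below $h/2$ with
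probability at most $e^{-h/(8s^2)}=e^{-s/8}$.

Over all colors there are $s(h+bT)=s^{O(1)}$ such events, so with probability at least $1/2$ none
occurs. In that case normalize the weights to get $\mu_r$. Lines of color $r$ have mass $0$, and the
others have mass at least $(h/2)/(4hT)$.
\end{proof}

\paragraph{$A$'s data.}
Assume $d\ge11$ for now, and let $g=\lfloor d/11\rfloor$. The table has a column $u_{j\ell}\in[s]^g$ for each
$j\in[g]$ and $\ell\in L$. Let $\mathcal T$ be the set of tables in which the coloring
$\ell\mapsto u_{j\ell}(i)$ is good for all $i,j\in[g]$. By Lemma~\ref{lem:good} its density is at least
$2^{-g^2}$. For a table in $\mathcal T$, let $\mu_{ijr}$ be the distribution for color $r$ in coloring $(i,j)$.

Divide the coordinates into $g$ \emph{color blocks} of dimension $5$ and $g$ \emph{plane blocks} of
dimension $6$, and put
\[
\psi(r)=(1,r,r^2,r^3,r^4),\qquad\phi(x,y)=(1,x,y,x^2,xy,y^2).
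\]
To sample from $P$, choose $i\in[g]$ and $r\in[s]$ uniformly. Then, for each $j$, independently choose
$p_j\sim\mu_{ijr}$ and a uniform sign $\tau_j$. The point has $\psi(r)$ in color block $i$, zeros in the other
color blocks, and $\tau_j\phi(p_j)$ in plane block $j$ for every $j$.

\paragraph{$B$'s data.}
Fix a column $(j,\ell)$. Let $z(i,r,p)$ be the point with $\psi(r)$ in color block $i$, $\phi(p)$ in plane
block $j$, and zeros elsewhere. For $v,v'\in[s]^g$, let $M(v,v')$ be the multiset of $gh^2$ midpoints
\[
\tfrac12\big(z(i,v(i),p)+z(i,v'(i),p')\big),\qquad i\in[g],\quad p,p'\in\ell .
\]
Observe that $M(v,v')=M(v',v)$. Node $B$ holds $M(u_{j\ell},v)$, where $v$ is an arbitrary decoy.
Doubling all points of both nodes makes the coordinates integers of absolute value at most
$\eps^{-2}\le2^W$. We ignore this scaling below.

\subsection{Structural Analysis}

Keep the column $(j,\ell)$ fixed and write $u=u_{j\ell}$. If $\ell$ is the line $y=mx+t$, then
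$\lambda(x,y)=(y-mx-t)^2$ is a linear function of $\phi(x,y)$. Let $K=1+\max_G\lambda$. Define an affine
function $\Lambda_{j\ell}$ by applying this linear function to plane block $j$ and adding $K(1-\xi)$, where
$\xi$ is the first coordinate of that block. When the block holds $\phi(p)$, $-\phi(p)$ or $0$, the value of
$\Lambda_{j\ell}$ is $\lambda(p)$, $2K-\lambda(p)$ or $K$, respectively. A point of $P$ with $r=u(i)$ has
$p_j\notin\ell$. Therefore
\begin{equation}\label{eq:penalty}
\Lambda_{j\ell}\ge0\text{ at all points of }P,\qquad\Lambda_{j\ell}\ge1\text{ at those with }r=u(i).
\end{equation}

\begin{lemma}\label{lem:noiseless}
For every decoy $v$, the input formed by $P$ and $M(u,v)$ is noiseless.
\end{lemma}
\begin{proof}
If $v(i)\ne u(i)$, let $l_i$ be the linear polynomial with $l_i(u(i))=2$ and $l_i(v(i))=-1$. Otherwise
let $l_i=2$. In both cases $l_i<3s$ on $[s]$. Put
\[
Q_i(r)=l_i(r)-3s\,(r-u(i))^2(r-v(i))^2 .
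\]
Then $Q_i(u(i))=2$, $Q_i(v(i))\ge-1$, and $Q_i(r)<0$ for every $r\in[s]\setminus\{u(i)\}$. Regard $Q_i$ as a
linear function of color block $i$, and let $f=\sum_iQ_i-3s\Lambda_{j\ell}$. Every midpoint has
$f\ge\frac12$. By~\eqref{eq:penalty}, a point of $P$ has $f\le Q_i(r)<0$ if $r\ne u(i)$, and $f\le2-3s<0$ if
$r=u(i)$.
\end{proof}

Say that a separator $f$ \emph{covers} $(i,r)$ if $f(z(i,r,p))>0$ for all $p\in\ell$.

\begin{lemma}\label{lem:cover}
A separator with error at most $3\eps$ under $P$ covers at most $g/16$ pairs $(i,r)$ with $r\ne u(i)$.
\end{lemma}
\begin{proof}
Take such a covered pair. A sample from $P$ has these values of $i$ and $r$, together with $p_j\in\ell$
and $\tau_j=1$, with probability at least $\frac1{gs}\cdot\frac1{8T}\cdot\frac12$. It is then misclassified with
probability at least $\frac12$, by~\eqref{eq:signs} applied to the other plane blocks. These events are
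disjoint for different pairs. So the number of pairs is at most $3\eps\cdot32gsT\le g/16$.
\end{proof}

Define the \emph{decoding} of $f$ to be the vector whose $i$th entry is the least $r$ such that $f$ covers
$(i,r)$, or $1$ if there is none. It depends only on $f$ and $(j,\ell)$.

\begin{lemma}\label{lem:decode}
If $f$ is accurate for $P$ and $M(u,v)$, its decoding is within distance $g/8$ of $u$.
\end{lemma}
\begin{proof}
At most $2\eps gh^2\le g/16$ midpoints are misclassified. So for all but $g/16$ indices $i$, every midpoint
with index $i$ is labeled positive. For such $i$, the separator covers $(i,u(i))$ or $(i,v(i))$. Otherwise
there would be $p,p'\in\ell$ with $f(z(i,u(i),p))\le0$ and $f(z(i,v(i),p'))\le0$, and their midpoint would be
labeled negative. By Lemma~\ref{lem:cover}, after discarding at most $g/16$ more indices, $u(i)$ is the only
covered color.
\end{proof}

\paragraph{Dimensions $8$ to $10$.}
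Take $g=1$, omit the sign, and redefine
\[
z(1,r,(x,y))=(r,\ r^2,\ r^3,\ x,\ y,\ x^2,\ xy,\ y^2+r^4)\in\R^8 .
\]
Let $P$ be the law of $z(1,r,p_1)$, and form the midpoints as before. In $Q_1(r)-3s\lambda(x,y)$ the
monomials $r^4$ and $y^2$ have the same coefficient. So this is an affine function of the new
coordinates, and Lemma~\ref{lem:noiseless} still holds. The proofs of Lemmas~\ref{lem:cover}
and~\ref{lem:decode} are unchanged, except that~\eqref{eq:signs} is not needed.

\subsection{Complexity Analysis}

Node $B$'s data does not reveal which of its two vectors is the decoy. The next lemma, a version of
Orlitsky's league problem~\cite{Orl} that tolerates errors, exploits this.

\begin{lemma}\label{lem:league}
Let $F:[s]^g\times[s]^g\to[s]^g$ satisfy $F(v,v')=F(v',v)$. Then the set
\[
Y=\big\{v:\ \Pr\nolimits_{v'}[\dist(F(v,v'),v)>g/8]\le3\delta\big\},
\]
where $v'$ is uniform, has density at most $6\delta+s^{-g/2}$.
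\end{lemma}
\begin{proof}
Let $\rho$ be the density of $Y$, and choose $v$ and $v'$ independently and uniformly. By~\eqref{eq:ball},
with probability at least $\rho(\rho-s^{-g/2})$ both lie in $Y$ and $\dist(v,v')>g/4$. In that event $F(v,v')$
is farther than $g/8$ from one of them. By the symmetry of $F$ and the definition of $Y$, the event
therefore has probability at most $2\rho\cdot3\delta$.
\end{proof}

\begin{theorem}\label{thm:small}
For every $d\ge8$, $\Cost=\Omega((d\kappa/\eps)\log(1/\eps))$.
\end{theorem}
\begin{proof}
If $\kappa\le d$ this follows from Theorem~\ref{thm:const}, so assume $\kappa>d\ge8$. Fix the coins, a
message and a column $c=(j,\ell)$. Let $F(v,v')$ be the decoding of $B$'s output on the list $M(v,v')$. (If
the protocol leaves this output undefined, use a fixed separator.) Then $F$ is symmetric. Let $Y_c$ be
the set given by Lemma~\ref{lem:league}.

Now fix a table in $\mathcal T$ and let the coins vary. For each decoy $v$,
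Lemmas~\ref{lem:noiseless} and~\ref{lem:decode} show that $\dist(F(u_c,v),u_c)>g/8$ has probability at most
$\delta$. By Markov's inequality, $u_c\in Y_c$ with probability at least $2/3$. Lemma~\ref{lem:count} gives
\[
C\ \ge\ \frac{g|L|}3\,\log\frac1{48\delta+8s^{-g/2}}-g^2-1 .
\]
The logarithm is at least $\min\{\kappa-7,\ \frac g2\log s-4\}$. This is $\Omega(\kappa)$, because $\kappa>8$ and
$g\log s=\Omega(d\log(1/\eps))$. The term $g^2+1\le2g\kappa$ is negligible because $|L|$ is large. Hence
$C=\Omega(g|L|\kappa)$.
\end{proof}

\subsection{Generic Hypothesis Classes}

Now let $\mathcal H$ be any class, and require both the perfect classifier and $B$'s output to lie in
$\mathcal H$. The generic protocol of~\cite{DPSV} sends an $\eps$-net, which by (F1) needs only
$O((\nu/\eps)\log(1/\eps))$ points. For the class of all linear separators, Theorem~\ref{thm:sample} saves
the logarithm at constant failure probability. For a suitable subclass no protocol does.

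\begin{theorem}\label{thm:generic}
For every $\nu\ge12$ and every sufficiently small $\eps$ there is a class $\mathcal H$ of VC-dimension at most
$\nu$, on points of $O(\nu\log(1/\eps))$ bits, for which every one-way protocol with $\eps$-error and failure
probability $1/3$ sends $\Omega((\nu^2/\eps)\log^2(1/\eps))$ bits. This is the length of
$\Omega((\nu/\eps)\log(1/\eps))$ points.
\end{theorem}
\begin{proof}
Let $g=\lfloor(\nu-1)/11\rfloor$ and give $A$ the data of Section~\ref{ssec:constr} in $\R^{11g}$. Let $\mathcal H$ consist
of the separators
\[
f_{j,\ell,v}=\tfrac12-\Lambda_{j\ell}-\sum\nolimits_iR_{i,v(i)},\qquad j\in[g],\quad\ell\in L,\quad v\in[s]^g,
\]
where $R_{i,r'}$ is the linear function of color block $i$ that maps $\psi(r)$ to $(r-r')^2$. Its
VC-dimension is at most $11g+1\le\nu$.

For column $(j,\ell)$, choose two distinct points $p\in\ell$. For each, give $B$ the positive point with $\phi(p)$
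in plane block $j$ and zeros elsewhere. By~\eqref{eq:penalty}, the separator $f_{j,\ell,v}$ with $v=u_{j\ell}$
makes no error. Conversely, $f_{j',\ell',v}$ is positive on both of $B$'s points only if $(j',\ell')=(j,\ell)$. So an
accurate output has the form $f_{j,\ell,v}$. It covers $(i,v(i))$ for every $i$, and Lemma~\ref{lem:cover} gives
$\dist(v,u_{j\ell})\le g/16$. Let $Y_{j\ell}$ be the ball of radius $g/4$ around the vector $v$ in $B$'s output.
Lemma~\ref{lem:count} gives $C\ge\frac{g|L|}3(\frac g2\log s-3)-g^2-1$.
\end{proof}

%=====================================================================
\section{A Protocol for Long Coordinates}\label{sec:long}

Sampling pays $dW$ bits for each of the $\kappa/\eps$ points that it spends on confidence, while
Theorem~\ref{thm:small} charges only $d\log(1/\eps)$. In fixed dimension the lower bound is the right one.
We show that, for the price of $O(d/\eps)$ points, $A$ can teach $B$ a way to round its data after which
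the length of a point does not depend on $W$.

We return to the notation of Section~\ref{sec:sampling}, and let $P$ be uniform on $D_A$. A constraint
\emph{splits} a simplex in $\R^{d+1}$ if one vertex satisfies it and another violates it. The following is a
weighted form of the construction in~\cite{BKMS}. We include a proof in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cutting}
For every distribution $\mu$ on $U$ and $0<\theta<1/2$, the set $V$ can be covered by $(d/\theta)^{O(d)}$
simplices, each split by constraints of total $\mu$-mass at most $\theta$.
\end{lemma}

We would like such a cover for $\mu=P$, but $B$ does not know $P$. Instead both nodes maintain public
weights, which $A$ corrects in the manner of Clarkson's reweighting~\cite{Cla}. Each correction
multiplies weights by a large factor, so that the progress it makes pays for the bits that describe it.

\begin{lemma}\label{lem:round}
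Let $\eta=\eps/400$. With a deterministic message of $O(d^2W/\eps)$ bits, $A$ can specify a map
$a\mapsto\bar a$ from $U$ to $U$ with $2^{O(d^2\log(d/\eps))}$ values such that, for every $w\in V$,
\[
\Pr\nolimits_{a\sim P}[\,w\text{ satisfies exactly one of }a\text{ and }\bar a\,]\le\eta .
\]
\end{lemma}
\begin{proof}
Let $\Gamma=d/\eta$. Start with weight $\omega(a)=1$ on each $a\in U$. At every step both nodes compute, by a
rule fixed in advance, the cover of Lemma~\ref{lem:cutting} for $\mu$ proportional to $\omega$ and
$\theta=\eta/\Gamma$. It has $\Gamma^{O(d)}$ simplices. If some simplex is split by more than $\eta$ of the mass of
$P$, then $A$ names it, and both nodes multiply by $\Gamma$ the weight of every constraint in $U$ that splits
it. Otherwise $A$ sends a stop bit. Node $B$ never needs to reply.

Each step multiplies the total weight by at most $1+\Gamma\theta=1+\eta$. So after $t$ steps
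\[
t\eta\ln\Gamma\ \le\ \mathbb E_{a\sim P}\ln\omega(a)\ \le\ \ln\sum_{a\in U}\omega(a)\ \le\ \ln|U|+t\eta .
\]
Hence $t=O(dW/(\eta\log\Gamma))$. A step costs $O(d\log\Gamma)$ bits, for a total of $O(d^2W/\eta)$.

Call two constraints equivalent if they are satisfied by the same vertices of the final cover. There
are $\Gamma^{O(d)}$ vertices, so by Sauer's lemma there are $\Gamma^{O(d^2)}$ classes. Let $\bar a$ be the first
member of the class of $a$, in a fixed order on $U$. Given $w\in V$, take a simplex of the final cover that
contains it. If $a$ does not split this simplex, then its vertices all satisfy both $a$ and $\bar a$, or all
violate both. By convexity the same is true of $w$. The remaining $a$ have $P$-mass at most $\eta$.
\end{proof}

\begin{theorem}\label{thm:long}
$\Cost=O\big(d^2W/\eps+((d+\kappa)/\eps)\,d^2\log(d/\eps)\big)$.
\end{theorem}
\begin{proof}
Node $A$ sends the map of Lemma~\ref{lem:round}. Let $Q$ be the law of $\bar a$ for $a\sim P$. Since $P[w^*]=0$,
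we have $Q[w^*]\le\eps/400$. Apply Lemma~\ref{lem:sample}, sending each element as an index into the range
of the map. With probability at least $1-\delta$ the output $w\in V$ satisfies $D_B$ and has
$P[w]\le Q[w]+\eta\le\eps$.
\end{proof}

Theorem~\ref{thm:main} now follows. The lower bounds are Theorems~\ref{thm:const} and~\ref{thm:small}, and the
upper bound is the better of Theorems~\ref{thm:sample} and~\ref{thm:long}.

%=====================================================================
\section{\emph{Multiparty}}\label{sec:multi}

In the chain model of~\cite{DPSV}, each of $k$ nodes sends one message to the next, and the last node
outputs the classifier. The cost is the sum of the message lengths allotted to the $k-1$ links.

\begin{theorem}\label{thm:chain}
On a chain of $k$ nodes, the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:generic} hold for every
link. For $\delta>0$ and inputs of at most $n$ points, an $\eps$-error linear separator can be found with
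$O(d(d+\log(1/\delta))W/\eps+\log n)$ bits per link.
\end{theorem}
\begin{proof}
As in~\cite{DPSV}, give $D_A$ to the first node, $D_B$ to the last, and nothing to the others. Cutting the
chain at any link gives a two-party protocol. For the upper bound, pass along the number of points
seen so far and $O((d+\log(1/\delta))/\eps)$ independent uniform samples from them, each maintained by
reservoir sampling. The last node acts as $B$ in the randomized case of Lemma~\ref{lem:sample}, whose
analysis holds for every $\delta>0$.
\end{proof}

Apart from the counters, the chain therefore costs $\Theta(kd^2W/\eps)$ bits at constant failure
probability. It costs $\Theta(kd(d+\log(1/\delta))W/\eps)$ bits when $d\ge8$, $W=\Theta(\log(1/\eps))$ and
$\delta\ge\eps^d$. The same bounds without the factor $k$ hold for the memory kept between items by a
one-pass streaming algorithm, since its state after reading $D_A$ is a one-way message.

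%=====================================================================
\section{Discussion}\label{sec:disc}

The logarithm left open in~\cite{DPSV} is necessary for generic classes. For linear separators it is
unnecessary if the failure probability is constant, if $d\le3$, or if the coordinates are long. It is
necessary for deterministic protocols on short coordinates once $d\ge8$.

\subsection{Comparison with Related Approaches}

The closest lower bounds are the $\Omega(1/\eps)$ of~\cite{DPSV} and the $\Omega(d^2)$ of Dagan, Kur and
Shamir~\cite{DKS} for constant $\eps$. The latter holds even for margin $\Theta(d^{-1/2})$ and exponentially
small success probability, which our proofs do not address. We know of no earlier lower bound for
this problem in which $d^2$ and $1/\eps$ multiply, or which separates deterministic from randomized
protocols. Kane, Livni, Moran and Yehudayoff~\cite{KLMY} and Assadi, Karpov and Zhang~\cite{AKZ} prove
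trade-offs between rounds and communication in the plane. With unrestricted interaction the
dependence on $1/\eps$ becomes logarithmic~\cite{DPSV2,BBFM}; the bit complexity in that setting is
studied in~\cite{BKMS,VWW}.

It is known that $\eps$-nets may need $\Omega((\nu/\eps)\log(1/\eps))$ points~\cite{KPW}, and that this happens
for halfspaces when $d\ge4$~\cite{PT,KMP}. Such results restrict only protocols that send a net. By
Theorem~\ref{thm:long}, for long coordinates a deterministic message can be shorter than the list of
points in such a net.

Liberty, Mitzenmacher, Thaler and Ullman~\cite{LMTU} and Price~\cite{Pri} show that sampling is an optimal
sketch for itemset frequencies, including the cost of answering all queries at once. Our use of blocks
to multiply a lower bound is in the spirit of the amplification in~\cite{LMTU}. Their sketches must answer
frequency queries, and their dimension grows with $1/\eps$. Here $B$ only has to find one separator under
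a promise that a perfect one exists, and the dimension may be constant.

The grid of lines and the polynomial liftings in Section~\ref{sec:small} are standard tools of discrete
geometry. Replacing a point by a representative with the same labels on a cover, as at the end of
Lemma~\ref{lem:round}, appears in~\cite{BCM}. Hu et al.~\cite{Hu} obtain shorter representations when the
distribution is known to both sides. In Lemma~\ref{lem:round} only $A$ knows it.

\subsection{Future Extensions}

\paragraph{Dimensions four to seven.}
For $W=\Theta(\log(1/\eps))$, deterministic protocols lose nothing when $d\le3$ and lose a logarithm when
$d\ge8$. We do not know where the change occurs.

\paragraph{Intermediate coordinate lengths.}
When $d$ grows, $\kappa\gg d$, and $W$ lies between $\log(1/\eps)$ and $d\log^2(d/\eps)$, the bounds of
Theorem~\ref{thm:main} need not match. Their ratio is always $O(\log(1/\eps))$.

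\paragraph{Deterministic chains.}
The upper bound in Theorem~\ref{thm:chain} is randomized. Errors accumulate when nets are merged
repeatedly, and we do not know whether the deterministic cost per link must grow with $k$.

%=====================================================================
\appendix
\section{Covering by Simplices}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cutting}]
Say that two vectors \emph{disagree} on a constraint if exactly one of them satisfies it. The sets of
disagreement have VC-dimension $O(d)$. So (F1) gives $S\subseteq U$ of size $(d/\theta)^{O(1)}$ such that any two
vectors of $\R^{d+1}$ that agree on $S$ disagree on $\mu$-mass at most $\theta/(d+1)$.

Since $U$ and $V$ are finite, there is a box containing $V$, and there is $\xi>0$ such that
$\langle w,a\rangle\notin(1-\xi,1)$ for all $w\in V$ and $a\in U$. By Sauer's lemma the vectors of $V$ show at most
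$(|S|+1)^{O(d)}$ patterns of satisfied and violated constraints on $S$. For each pattern, intersect the box
with $\langle w,a\rangle\ge1$ for the satisfied $a\in S$ and with $\langle w,a\rangle\le1-\xi$ for the violated ones. These
polytopes cover $V$, and all points of one polytope agree on $S$.

A polytope in $\R^{d+1}$ defined by $n$ inequalities is covered by at most $n^{d+1}$ simplices spanned by its
vertices~\cite[Proposition~2.7]{BKMS}. With $n=|S|+2(d+1)$ this gives $(d/\theta)^{O(d)}$ simplices in all. If a
constraint splits one of them, then the first vertex disagrees on it with one of the at most $d+1$ other
vertices. Such constraints have total mass at most $\theta$.
\end{proof}

\end{document}
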